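# Uniform Inference for Multiple Treatments with Possibly Invalid Instruments: A Sharp Majority Rule and an Optimal Number of Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear instrumental variable (IV) model with $d$ endogenous treatments and $p$ instruments, some of them invalid. Mei, Fan and Guo (2026) proved that a sampling confidence interval has correct coverage and parametric length in this model. They send the number of draws to infinity before the sample size $n$, and their length bound needs a restriction on the direct effects that their identification rule does not imply. We remove both requirements. We assume a directional majority rule, which is weaker than their generalized majority rule. It is necessary and sufficient for voting to identify the effects for all values of the direct effects. Under this rule, $O(2^d\log(1/\alpha))$ draws give uniform asymptotic coverage $1-\alpha$ and length $O(\sqrt{\log(1/\alpha)/n})$. The number of draws does not depend on $n$, on $p$, or on the size of the violations. Its order $2^d$ is optimal among schemes that look for a valid subset by trial. Given a bound on the number of invalid IVs, a second procedure has finite-sample guarantees, remains valid with weak IVs, and lets $p$ and $d$ grow.

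## 1 Introduction

IV analysis estimates causal effects when some confounders are unobserved. It asks that each instrument

- (A1) shift the treatments,
- (A2) have no effect of its own on the outcome, and
- (A3) be unrelated to the confounders.

An instrument that fails (A2) or (A3) is invalid. In multivariable Mendelian randomization, many genetic variants serve as instruments for several exposures, and some may be invalid by amounts too small to detect.

Mei, Fan and Guo (2026), hereafter MFG, give an identification rule for this setting (their Theorem 1). They also construct a sampling confidence interval (SCI) and prove its coverage and parametric length (their Theorems 2 and 3). The table shows how the present paper improves the last two results. Here $\alpha_0$ is a small share of the significance level, and $\gamma$ measures IV strength after the strongest IVs in each direction are removed.

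| | MFG | Theorems 2 and 3 | Theorem 4 and Corollary 1 |
|---|---|---|---|
| Validity condition | a count, and a restriction on direct effects | directional majority rule | at most $s$ invalid IVs |
| Draws | tend to infinity, each using up to $\binom pd$ subsets | $\lceil 2^d\log(1/\alpha_0)\rceil$, each one subset | $2^{O(d)}\log(2/\alpha_0)$ |
| Coverage | iterated limit | uniform, asymptotic | finite sample, any IV strength |
| Order of length | $\log(1/\alpha_0)/\sqrt n$ | $\sqrt{\log(1/\alpha)/n}$ | $\gamma^{-1}\sqrt{\log(p/\alpha)/n}$ |
| Dimensions | fixed | fixed | may grow |

### 1.1 Identification

Each IV votes for a hyperplane of candidate effects. The generalized majority rule of MFG ensures that the truth receives the most votes. We show that the exact requirement is weaker: in every direction, most of the IVs that respond to that direction must be valid. We also give an example in which the rule of MFG holds but their interval does not shrink. Our interval has parametric length under the exact requirement, with no further condition on validity.

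### 1.2 Inference Robust to Selection Error

The SCI perturbs estimated direct effects until one perturbation reproduces the valid set. With $p$ relevant IVs, the coverage proof of MFG needs more than $(2C_0/t_{\min})^{2p}\log n$ draws. Here $C_0$ is a tuning constant and $t_{\min}$ is the smallest standardized violation. This number is unbounded over locally invalid IVs.

We sample instruments instead, and need only one sampled subset to be valid. Under the directional rule, each new member of a subset is valid with probability above one half. False candidates are then removed by pairwise comparisons that use no vote threshold.

### 1.3 Further Related Work

For one treatment, Kang et al. (2016) and Guo et al. (2018) developed the majority and plurality rules. Uniformly valid intervals come from the union method of Kang et al. (2022), which visits $\binom ps$ subsets, and from the grid search of Guo (2023). Our residual band follows the latter. The recent interval of Burman, Datta and Ogburn (2026) is valid pointwise. For several treatments, Liang, Sanderson and Windmeijer (2022) and Apfel and Liang (2024) rely on consistent selection of valid IVs.

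Several of our tools come from other fields.

- The directional rule is the $\ell_0$ null space property of sparse recovery (Gribonval and Nielsen, 2003).
- Sampling small subsets until one is free of outliers goes back at least to Fischler and Bolles (1981). Our first sampler follows the pattern of Karger's (1993) contraction algorithm.
- Estimation by pairwise tests is classical (Birgé, 2006).
- Lemma 3 uses a determinant argument familiar from linear bandits (Abbasi-Yadkori, Pál and Szepesvári, 2011).
- The counting argument in Lemma 4 is due to Clarkson (1993), Campi and Garatti (2008) and Calafiore (2010). Aronov and Har-Peled (2008) use sampling for linear programs with violated constraints.

**Structure.** Section 2 treats identification, Section 3 describes the procedures, and Section 4 states their guarantees. Section 5 concludes. All proofs are in the supplement.

**Notations.** We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $A$, $A_k^\top$ is row $k$ and $A_T$ collects the rows indexed by $T$. The matrix $\mathrm M_A$ projects onto the orthogonal complement of the columns of $A$. The standard normal $a$-quantile is $z_a$.

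## 2 The Model and Identification

We observe i.i.d. copies of an outcome $Y_i$, treatments $D_i\in\mathbb R^d$, instruments $Z_i\in\mathbb R^p$ and covariates $X_i$, with

$$Y_i=D_i^\top\beta^*+Z_i^\top\pi^*+X_i^\top\varphi^*+u_i,\qquad D_i^\top=Z_i^\top\Upsilon^*+X_i^\top\Psi^*+\varepsilon_i^\top. \tag{1}$$

The errors are uncorrelated with $W_i=(Z_i^\top,X_i^\top)^\top$. We call $\pi^*$ the direct effects. The reduced-form coefficient of $Z_i$ in the outcome equation is $\Gamma^*=\Upsilon^*\beta^*+\pi^*$. The relevant, valid and invalid IVs are

$$\mathcal S^*=\{k:\Upsilon_k^*\ne0\},\qquad \mathcal V^*=\{k\in\mathcal S^*:\pi_k^*=0\},\qquad \mathcal I^*=\mathcal S^*\setminus\mathcal V^*.$$

Write $\operatorname{rank}(T)$ for the rank of $\Upsilon^*_T$. A set of $d$ IVs with rank $d$ is *just-identifying*.

A relevant IV *votes* for $\beta$ if $\Gamma_k^*=\Upsilon_k^{*\top}\beta$. The *plurality rule* says that $\beta^*$ has more votes than any other point. MFG prove that it follows from $\operatorname{rank}(\mathcal V^*)=d$ and the *generalized majority rule*

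$$|\mathcal V^*|>(|\mathcal S^*|+h_0-1)/2, \tag{2}$$

where $h_0-1$ is the largest size of a subset of $\mathcal V^*$ with rank below $d$. Their inference theory uses the count

$$|\mathcal V^*|>(|\mathcal S^*|+d-1)/2. \tag{3}$$

### 2.1 Directional Majority Rule

Say that IV $k$ *responds* to $\delta\in\mathbb R^d$ if $\Upsilon_k^{*\top}\delta\neq0$.

**Assumption 1 (Directional Majority Rule).** For every $\delta\ne0$, more valid IVs than invalid IVs respond to $\delta$.

For $T\subset[p]$, the IVs outside the span of $T$ form the set

$$\mathcal R(T)=\{k:\operatorname{rank}(T\cup\{k\})>\operatorname{rank}(T)\}.$$

**Theorem 1.** *Fix $\Upsilon^*$ and $\mathcal V^*$.*

*(a) The following are equivalent:*

- *(i) Assumption 1 holds.*
- *(ii) Valid IVs are a strict majority of $\mathcal R(T)$ whenever $\operatorname{rank}(T)<d$.*
- *(iii) The plurality rule holds for every $\pi^*$ that is zero on $\mathcal V^*$ and nonzero on $\mathcal I^*$.*

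*(b) Rule (2) implies Assumption 1. Assumption 1 implies (3) and $\operatorname{rank}(\mathcal V^*)=d$.*

*(c) Suppose that (3) holds and $\operatorname{rank}(\mathcal V^*)=d$, but Assumption 1 fails. Then, for some $\pi^*$ as in (iii), a just-identifying set containing an invalid IV yields a candidate with more than $(|\mathcal S^*|+d-1)/2$ votes.*

Assumption 1 is strictly weaker than (2). Give each treatment three IVs of its own, one of them invalid. Assumption 1 then holds for every $d$, while (2) fails for $d\ge2$.

### 2.2 Why Is Counting Votes Not Enough?

For fixed parameters, Assumption 5 of MFG excludes the candidates described in Theorem 1(c). So their length theorem can apply to all values of the direct effects only if Assumption 1 holds. The next example shows that its conclusion can fail even under (2).

**Example.** Let $d=2$ and $p=7$. Take $\Upsilon_k^*=(1,0)^\top$ for $k\le3$, $\Upsilon_k^*=(0,1)^\top$ for $k\ge4$, and $\pi^*=(1,0,\dots,0)^\top$. Let $W_i$ and the errors be independent standard normal vectors. Then $|\mathcal V^*|=6$ and $h_0=5$, so (2) holds.

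The same distribution arises from the effect $\beta^*+(1,0)^\top$ and the direct effects $(0,-1,-1,0,0,0,0)^\top$. This description has five valid IVs of rank two, so it satisfies (3). The coverage theorem of MFG applies to both descriptions. With limiting probability at least $1-2\alpha$, their SCI therefore contains both $\beta_1^*$ and $\beta_1^*+1$.

## 3 Robust Inference from Finitely Many Draws

We construct intervals for $\beta_1^*$. Any other effect is handled by relabeling the treatments.

### 3.1 A Band for the Reduced Form

Let $\hat\Gamma$ and $\hat\Upsilon$ be the least squares estimators. Put $\hat\pi(\beta)=\hat\Gamma-\hat\Upsilon\beta$ and $\hat B=\max_k\|\hat\Upsilon_k\|$. Given data-dependent positive semidefinite matrices $\Omega_k$, not all zero, define

$$t_k(\beta)=\{(1,-\beta^\top)\,\Omega_k\,(1,-\beta^\top)^\top\}^{1/2},\qquad \tau=\max_k\|\Omega_k\|^{1/2}.$$

Each $t_k$ is $\tau$-Lipschitz, and $t_k(\beta)\le\tau(1+\|\beta\|)$. Section A gives choices of $\Omega_k$ for which the event

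$$\mathcal E=\{|\hat\pi_k(\beta^*)|\le t_k(\beta^*)\text{ for all }k\text{ with }\pi_k^*=0\}$$

has probability at least $1-\alpha_1$, either asymptotically or in finite samples.

### 3.2 Candidates and Their Dissenters

A *draw* is a sequence $H$ of $m\ge d$ IVs, with repetitions allowed. It is *clean* if $\pi_k^*=0$ for all its members. Let $\sigma_H$ be the $d$-th singular value of $\hat\Upsilon_H$. The draw is *usable* if $\sigma_H\ge2\sqrt m\,\tau$. A usable draw has a center and a radius,

$$\hat\beta^H=(\hat\Upsilon_H^\top\hat\Upsilon_H)^{-1}\hat\Upsilon_H^\top\hat\Gamma_H,\qquad \rho_H=\frac{2\sqrt m\,\tau\,(1+\|\hat\beta^H\|)}{\sigma_H},$$

and a set of *dissenters*

$$\mathcal D_H=\{k:|\hat\pi_k(\hat\beta^H)|>t_k(\hat\beta^H)+(\|\hat\Upsilon_k\|+\tau)\rho_H\}.$$

On $\mathcal E$, no valid IV dissents from a clean draw. A locally invalid IV may or may not dissent, and our arguments allow either outcome.

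### 3.3 Inference under the Directional Majority Rule

Let $\widehat{\operatorname{rank}}(T)$ count the singular values of $\hat\Upsilon_T$ that exceed $\sqrt{\log n/n}$. Define $\hat{\mathcal R}(T)$ from these estimated ranks, and split the level as $\alpha=\alpha_0+\alpha_1$.

**Algorithm 1.**

**Step 1: Sampling.** Make $M=\lceil2^d\log(1/\alpha_0)\rceil$ independent draws of length $d$. Each starts from $H=\emptyset$ and repeatedly adds a uniformly chosen member of $\hat{\mathcal R}(H)$. If one of these sets is empty, or a completed draw is not usable, report $\mathbb R$.

**Step 2: Screening.** Sort the draws by $\hat\beta_1^H$. While at least two remain, let $H$ and $H'$ be the first and the last, and put $T=[p]\setminus(\mathcal D_H\cup\mathcal D_{H'})$.

- If $\widehat{\operatorname{rank}}(T)=d$, go to Step 3.
- Otherwise delete whichever of $H$ and $H'$ has more dissenters in $\hat{\mathcal R}(T)$. In a tie, delete either one.

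**Step 3: Aggregation.** Report the smallest interval $\mathrm{CI}_1$ containing $[\hat\beta_1^H-\rho_H,\ \hat\beta_1^H+\rho_H]$ for every remaining draw.

The logic of Step 2 is as follows. If the IVs that accept both candidates have full rank, the candidates are close. If they do not, every IV in $\hat{\mathcal R}(T)$ dissents from at least one candidate. One candidate is then rejected by at least half of $\hat{\mathcal R}(T)$, which Theorem 1(a) rules out for a clean draw.

There are fewer than $M$ comparisons. The algorithm needs $O(Mpd)$ eigendecompositions of $d\times d$ matrices, so given the reduced form its cost is linear in $p$. For $d=2$ and $\alpha_0=0.0025$ it uses 24 draws.

### 3.4 Inference with Many or Weak Instruments

Ranks cannot be estimated reliably when IVs are weak or nearly collinear. The second algorithm avoids them by using a known bound $s$ on the number of nonzero entries of $\pi^*$. It also takes integers $m\ge d$ and $r\ge0$ with $2s+r+1\le p$. Set

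$$N=\binom{s+r+d}{d}\Big/\binom{r+d}{d}=\prod_{i=1}^d\Big(1+\frac{s}{r+i}\Big).$$

In particular, $N\le2^d$ when $r=s$.

**Algorithm 2.**

**Step 1: Sampling.** Make $\lceil2^m\log(1/\alpha_0)\rceil$ independent draws of length $m$. To extend a partial draw $H$, take a unit eigenvector $\delta$ for the smallest eigenvalue of $\hat\Upsilon_H^\top\hat\Upsilon_H$, which is the zero matrix when $H$ is empty. Append an IV chosen uniformly from the $2s+1$ with the largest values of $|\hat\Upsilon_k^\top\delta|$. If a completed draw is not usable, report $\mathbb R$.

**Step 2: Screening.** Keep the draws with $|\mathcal D_H|\le s$, and report $\emptyset$ if there are none. Let $\mathcal B$ be the smallest axis-parallel box containing the balls with center $\hat\beta^H$ and radius $\rho_H$ for all kept $H$. With independent $U_k$ uniform on $(1,1.01)$, put

$$\bar t_k=U_k\max_{H\text{ kept}}\{t_k(\hat\beta^H)+\tau\rho_H\}.$$

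The *constraint* of IV $k$ is $|\hat\pi_k(\beta)|\le\bar t_k$.

**Step 3: Refinement.** Put the IVs in a uniformly random order. For $j=0,1,\dots$, maximize $\beta_1$ over $\mathcal B$ subject to the first $j$ constraints, breaking ties lexicographically. Stop and record $\beta_1$ as soon as the maximizer violates at most $s+r$ of all $p$ constraints. If the program becomes infeasible first, record nothing.

Repeat this for $\lceil N\log(2/\alpha_0)\rceil$ independent orders. The largest record is the upper endpoint of $\mathrm{CI}_2$. Obtain the lower endpoint symmetrically, by minimizing. Report $\emptyset$ if either endpoint has no record.

## 4 Theoretical Justifications

### 4.1 Fixed Dimensions

Fix the dimensions and positive constants $c_1$, $C_1$ and $\kappa$. In this subsection $\Omega_k$ is the sandwich matrix (A.1).

**Assumption 2.**

- (a) $\mathbb E\|W_i\|^4\le C_1$ and $\lambda_{\min}(\mathbb EW_iW_i^\top)\ge c_1$.
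- (b) The vector $e_i=(u_i,\varepsilon_i^\top)^\top$ satisfies $\mathbb E(e_i\mid W_i)=0$, $\mathbb E\|e_i\|^4\le C_1$, $\mathbb E(\|e_i\|^2\mid W_i)\le C_1$ and $\mathbb E(u_i^2\mid W_i)\ge c_1$.
- (c) The norms of $\beta^*$, $\pi^*$ and $\Upsilon^*$ are at most $C_1$.

**Assumption 3 (IV Relevance).** The matrix $\Upsilon^*$ has rank $d$. For every just-identifying set $H$, the smallest singular value of $\Upsilon^*_H$ is at least $\kappa$.

Parts (a) and (b) of Assumption 2 relax the moment conditions of MFG by allowing heteroskedasticity. Part (c) is automatic for fixed parameters. Assumption 3 corresponds to their Assumption 4(b). Nonzero direct effects may be arbitrarily small.

Let $\mathcal P$ be the class of models satisfying Assumptions 2 and 3, and let $\mathcal P_1\subset\mathcal P$ be those that also satisfy Assumption 1. We first determine how many draws are needed.

**Proposition 1.**

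*(a) Suppose that Assumption 1 holds and all estimated ranks are correct. Given the data, each draw of Algorithm 1 is clean with probability above $2^{-d}$. Hence some draw is clean with probability at least $1-\alpha_0$.*

*(b) Suppose that every $d$ IVs are just-identifying. Let $\mathcal V^*$ be uniform over the sets of size $v=\lceil(p+d)/2\rceil$, all of which satisfy Assumption 1. Consider any randomized scheme that tries $M$ sets of at least $d$ IVs, knowing $\Upsilon^*$ and which earlier sets were clean. It finds a clean set with probability at most $M\binom vd/\binom pd$, which tends to $M2^{-d}$ as $p\to\infty$.*

The next two theorems are the counterparts of Theorems 2 and 3 of MFG.

**Theorem 2 (Coverage).** *With $M=\lceil2^d\log(1/\alpha_0)\rceil$ held fixed,*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_1}P(\beta_1^*\in\mathrm{CI}_1)\ge1-\alpha.$$

**Theorem 3 (Length).** *There is a constant $C$, depending only on the dimensions and on $c_1$, $C_1$ and $\kappa$, such that*

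$$\lim_{n\to\infty}\ \inf_{P\in\mathcal P}P\Big\{\operatorname{Len}(\mathrm{CI}_1)\le C\sqrt{\log(2p/\alpha_1)/n}\Big\}=1.$$

Theorem 3 makes no assumption on validity. Its bound holds with probability tending to one, whereas MFG obtain probability $1-\alpha_0$. With $\alpha_1=\alpha/2$, its order in $n$ and $\alpha$ is that of the oracle two-stage least squares (TSLS) interval, which knows $\mathcal V^*$. Both theorems apply to the example of Section 2.2.

**Remark 1 (The hypotheses of MFG).** For particular values of $\pi^*$, the hypotheses of MFG can hold while Assumption 1 fails. Finitely many draws suffice there too. Take $M=\lceil p^d\log(1/\alpha_0)\rceil$ and $\hat{\mathcal S}=\hat{\mathcal R}(\emptyset)$. In place of Step 2, keep $H$ when $|\hat{\mathcal S}\setminus\mathcal D_H|>(|\hat{\mathcal S}|+d-1)/2$.

If $\operatorname{rank}(\mathcal V^*)=d$, every set sampled from contains a valid IV, so a draw is clean with probability at least $p^{-d}$. Under (3), clean draws are kept on $\mathcal E$. The proof of Theorem 2 then gives uniform coverage under these two conditions. For fixed parameters satisfying Assumption 5 of MFG, every IV that does not vote for a candidate dissents from it with probability tending to one. Only clean draws are then kept, and the length is $O_p(n^{-1/2})$.

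**Remark 2 (Oracle length).** In Step 3 of Algorithm 1, suppose that a remaining draw has $|\hat{\mathcal S}\setminus\mathcal D_H|=\lceil(|\hat{\mathcal S}|+d)/2\rceil$. One may intersect its interval with the level $1-\alpha_2$ TSLS interval based on $\hat{\mathcal S}\setminus\mathcal D_H$. For a clean draw on $\mathcal E$, this set contains $\mathcal V^*$, so it equals $\mathcal V^*$ by Theorem 1(b). Asymptotic coverage therefore falls by at most $\alpha_2$.

Now fix parameters in $\mathcal P_1$ with $|\mathcal V^*|=\lceil(|\mathcal S^*|+d)/2\rceil$. Suppose that every just-identifying set containing an invalid IV gives a wrong value of $\beta_1$. By Theorems 2 and 3, with probability at least $1-\alpha-o(1)$ only clean draws remain and $\mathcal E$ holds. The result then lies inside the oracle TSLS interval.

### 4.2 Finite Samples and Growing Dimensions

For a $p\times d$ matrix $\Upsilon$, define the margin

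$$\gamma_j(\Upsilon)=\min_{\|\delta\|=1}\ \big\{\text{the $j$-th largest of }|\Upsilon_1^\top\delta|,\dots,|\Upsilon_p^\top\delta|\big\}.$$

Write $\hat\gamma_j=\gamma_j(\hat\Upsilon)$. With the convention $1/0=\infty$, put

$$K=\frac{8\sqrt m}{\hat\gamma_{2s+1}}\Big(\frac{2\hat B}{\hat\gamma_{2s+1}}\Big)^{m/(m-d+1)}.$$

**Theorem 4.** *Assume only that $\pi^*$ has at most $s$ nonzero entries. With probability at least $P(\mathcal E)-2\alpha_0$, both of the following hold.*

*(a) $\beta_1^*\in\mathrm{CI}_2$.*

*(b) If $K\tau\le1/18$, then*

$$\operatorname{Len}(\mathrm{CI}_2)\le\tau\,(1+\|\beta^*\|)\,\min\Big\{18K,\ \frac{6}{\hat\gamma_{2s+r+1}}\Big\}.$$

*If Step 3 is skipped and the first side of $\mathcal B$ is reported, the same holds with the minimum replaced by $18K$.*

The first bound needs only $\hat\gamma_{2s+1}>0$, and the index $2s+1$ cannot be lowered. Indeed, suppose that at most $2s$ IVs respond to some $\delta\ne0$. Let $\pi^*$ equal $\Upsilon^*\delta$ on half of them and zero elsewhere. Then $\beta^*$ and $\beta^*+\delta$ both explain the data with at most $s$ invalid IVs.

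Taking $m=d$ gives $O(2^d)$ draws in Step 1. Taking $m=\lceil(1+\eta)d\rceil$ with $\eta>0$ keeps the exponent in $K$ below $1+1/\eta$ in every dimension. The second bound has an absolute constant, and we record its consequence for growing dimensions.

**Corollary 1.** *Let $p$, $d$ and $s$ depend on $n$, with $3s+1\le p$ and at most $s$ nonzero direct effects. Assume the sub-Gaussian condition of Section A, and use (A.2). Take $m=2d$, $r=s$ and a fixed level $\alpha=\alpha_1+2\alpha_0$. Algorithm 2 then uses $O(4^d\log(2/\alpha_0))$ draws and orders, and its coverage is at least $1-\alpha$ for every $n$.*

*Put $\gamma=\gamma_{3s+1}(\Upsilon^*)$. Suppose in addition that:*

- *$\|\beta^*\|$ and $\max_k\|\Upsilon_k^*\|$ are bounded;*
- *$n\max_k[(Z^\top\mathrm M_XZ)^{-1}]_{kk}$ is bounded with probability tending to one;*
- *$d\log(2p)=o(n\gamma^6)$.*

*Then, with probability at least $1-\alpha-o(1)$,*

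$$\operatorname{Len}(\mathrm{CI}_2)\le\frac C\gamma\sqrt{\frac{\log(2p/\alpha_1)}{n}},$$

*where $C$ does not depend on $n$, $p$, $d$ or $s$.*

## 5 Conclusion

The exact condition under which voting identifies several treatment effects for all direct effects also yields uniformly valid intervals of parametric length. Order $2^d$ draws suffice, however many instruments there are and however small their violations. A bound on the number of invalid IVs extends inference to weak instruments and growing dimensions.

The constants have not been optimized, and no numerical study is reported. Proposition 1(b) concerns schemes that try subsets, and it is not a lower bound for all algorithms. The analogous decoding problem over finite fields is NP-hard under randomized reductions (Kudria and Luo, 2026), which suggests that a cost polynomial in $d$ requires more structure.

---

# Supplementary Materials

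## A Omitted Formulas

Stack the observations into $Y$, $D$, $Z$, $X$ and $W$, with $W$ of full column rank. Let $w_{ki}$ be the $(k,i)$ entry of $(Z^\top\mathrm M_XZ)^{-1}Z^\top\mathrm M_X$. Then

$$\hat\pi_k(\beta^*)=\pi_k^*+\sum_iw_{ki}u_i,\qquad \sum_iw_{ki}^2=[(Z^\top\mathrm M_XZ)^{-1}]_{kk}.$$

The reduced-form error is $v_i=(u_i+\varepsilon_i^\top\beta^*,\varepsilon_i^\top)^\top$, so $u_i=(1,-\beta^{*\top})v_i$. Let $\hat v_i^\top$ be row $i$ of $\mathrm M_W(Y,D)$. The sandwich choice is

$$\Omega_k=z_{1-\alpha_1/(2p)}^2\sum_iw_{ki}^2\,\hat v_i\hat v_i^\top. \tag{A.1}$$

The *sub-Gaussian condition* is that $\mathbb E\{\exp(a^\top v_i)\mid W_i\}\le\exp(\omega^2\|a\|^2/2)$ for all $a$ and a known constant $\omega>0$. In that case take

$$\Omega_k=2\omega^2\log(2p/\alpha_1)\Big(\sum_iw_{ki}^2\Big)\mathrm I_{d+1}. \tag{A.2}$$

The sub-Gaussian tail bound given $W$ and a union bound over $k$ yield $P(\mathcal E)\ge1-\alpha_1$ for every $n$.

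## B Proofs

### B.1 Proofs of Section 2

**Proof of Theorem 1.** Let $n_V(\delta)$ and $n_I(\delta)$ count the valid and invalid IVs that respond to $\delta$.

(a) For $\delta\neq0$, the set $T$ of nonresponders has rank below $d$, and $\mathcal R(T)$ is the set of responders. Conversely, suppose that $\operatorname{rank}(T)<d$. Each $k\in\mathcal R(T)$ fails to respond only on a proper subspace of the null space of $\Upsilon_T^*$. Finitely many proper subspaces cannot cover that space, so some $\delta\ne0$ has exactly $\mathcal R(T)$ as its responders. Thus (i) and (ii) are equivalent.

IV $k$ votes for $\beta^*+\delta$ exactly when $\pi_k^*=\Upsilon_k^{*\top}\delta$. The valid voters are the valid nonresponders, and every invalid voter responds. Hence $\beta^*+\delta$ has at most

$$|\mathcal V^*|-n_V(\delta)+n_I(\delta)$$

votes. Equality holds if $\pi_k^*=\Upsilon_k^{*\top}\delta$ for all invalid responders. Thus (i) and (iii) are equivalent.

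(b) At most $h_0-1$ valid IVs fail to respond to $\delta\ne0$. So (2) gives

$$n_V(\delta)\ge|\mathcal V^*|-h_0+1>|\mathcal I^*|\ge n_I(\delta).$$

Now let Assumption 1 hold. Then $n_V(\delta)\ge1$ for all $\delta\ne0$, so $\operatorname{rank}(\mathcal V^*)=d$. Let $f(T)$ be the number of valid members of $\mathcal R(T)$ minus the number of invalid members. If $\operatorname{rank}(T)<d$, then $f(T)\ge1$. Partition $\mathcal R(T)$ according to the row span of $T\cup\{k\}$. Some class has more valid than invalid members. Adding one of its members to $T$ removes exactly that class from $\mathcal R(T)$, and so lowers $f$ by at least one.

After $d$ such steps from $T=\emptyset$, we have $f=0$. Therefore $|\mathcal V^*|-|\mathcal I^*|=f(\emptyset)\ge d$, which is (3).

(c) Choose $\delta\ne0$ with $n_I(\delta)\ge n_V(\delta)\ge1$, and choose $\pi^*$ to give equality in the vote count above. The set $J$ of voters for $\beta^*+\delta$ has at least $|\mathcal V^*|$ members and contains an invalid IV. Extend that IV to a maximal independent subset of $J$, and then to a just-identifying set $H$. The equations indexed by $J$ are consistent, so they follow from those of the independent subset. The candidate determined by $H$ thus receives every vote in $J$, and (3) finishes the proof. ∎

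### B.2 Proofs of Section 4.1

**Lemma 1.** *Let $H$ be a usable draw.*

*(a) Every $k\notin\mathcal D_H$ satisfies $|\hat\pi_k(\hat\beta^H)|\le2\hat B\rho_H$.*

*(b) If $H$ is clean and $\mathcal E$ holds, then $\|\hat\beta^H-\beta^*\|\le\rho_H$, and every $k\in\mathcal D_H$ has $\pi_k^*\neq0$.*

*Proof.* (a) Since $2\sqrt m\,\tau\le\sigma_H\le\sqrt m\,\hat B$, we have $\tau\le\hat B/2$. Also

$$t_k(\hat\beta^H)\le\tau(1+\|\hat\beta^H\|)=\frac{\sigma_H\rho_H}{2\sqrt m}\le\frac{\hat B\rho_H}2.$$

Insert both bounds in the definition of $\mathcal D_H$.

(b) Put $\Delta=\|\hat\beta^H-\beta^*\|$. Then

$$\Delta\le\frac{\|\hat\pi_H(\beta^*)\|}{\sigma_H}\le\frac{\sqrt m\,\tau}{\sigma_H}\big(1+\|\hat\beta^H\|+\Delta\big)\le\frac{\rho_H}2+\frac\Delta2,$$

so $\Delta\le\rho_H$. If $\pi_k^*=0$, the Lipschitz property gives

$$|\hat\pi_k(\hat\beta^H)|\le t_k(\beta^*)+\|\hat\Upsilon_k\|\rho_H\le t_k(\hat\beta^H)+(\tau+\|\hat\Upsilon_k\|)\rho_H.$$

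Hence $k\notin\mathcal D_H$. ∎

**Lemma 2.** *Use (A.1). Uniformly over $\mathcal P$, we have $P(\mathcal E)\ge1-\alpha_1-o(1)$. Moreover, uniformly with probability tending to one:*

- *(i) $\tau\le C\sqrt{\log(2p/\alpha_1)/n}$ and $\|\hat\Gamma\|+\hat B\le C$;*
- *(ii) all estimated ranks are correct;*
- *(iii) $\sigma_H\ge\kappa/2$ for every just-identifying $H$.*

*Proof.* It suffices to argue along an arbitrary sequence of models in $\mathcal P$. Up to constants, $v_i$ satisfies the same upper moment bounds as $e_i$. For $a\ge1$,

$$\mathbb E\big[\|W_i\|^2\|v_i\|^2\mathbf 1\{\|W_i\|>a\text{ or }\|v_i\|>a^2\}\big]\le\frac{C\,\mathbb E\|W_i\|^4}{a^2}+\frac{\mathbb E\|v_i\|^4}{a^2}.$$

Thus $\|W_i\|^2\|v_i\|^2$ is uniformly integrable. The Lindeberg central limit theorem applies to $W_iu_i$, and the weak law of large numbers applies to $W_iW_i^\top\otimes v_iv_i^\top$. The matrix $\hat\Sigma=W^\top W/n$ is consistent, and the least squares errors are $O_p(n^{-1/2})$.

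Replacing $v_i$ by $\hat v_i$ changes the average of $W_iW_i^\top\otimes v_iv_i^\top$ by at most

$$O_p(n^{-1/2})\,\frac1n\sum_i\|W_i\|^3\|v_i\|+O_p(n^{-1})\,\frac1n\sum_i\|W_i\|^4.$$

This is $o_p(1)$ by Hölder's inequality. Since $w_{ki}=(\hat\Sigma^{-1}W_i)_k/n$, the sandwich estimator is consistent. The asymptotic variance of $\sqrt n\sum_iw_{ki}u_i$ is bounded away from zero, so each studentized sum is asymptotically standard normal. A union bound gives the claim for $\mathcal E$. The inequality $z_{1-\alpha_1/(2p)}^2\le2\log(2p/\alpha_1)$ and Assumption 2(c) give (i).

If $\operatorname{rank}(T)=j\ge1$, choose $j$ independent IVs $J\subset T$ and extend them to a just-identifying set $H$. The $j$-th singular value of $\Upsilon_T^*$ is at least that of $\Upsilon_J^*$, which is at least the smallest singular value of $\Upsilon_H^*$. So every nonzero singular value of every $\Upsilon_T^*$ is at least $\kappa$. With probability tending to one, $\|\hat\Upsilon-\Upsilon^*\|\le\sqrt{\log n/n}<\kappa/2$. Weyl's inequality then gives (ii) and (iii). ∎

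**Proof of Proposition 1.** (a) By Theorem 1(a), each added IV is valid with conditional probability above $1/2$. All $M$ draws fail with probability at most $\exp(-M2^{-d})\le\alpha_0$.

(b) Every $\delta\ne0$ has at least $v-d+1>p-v$ valid responders, so Assumption 1 holds. Fix the randomness of the scheme, and list the $M$ sets it would try if none were reported clean. This list does not depend on $\mathcal V^*$, and the scheme succeeds only if some listed set is clean. Each listed set is clean with probability at most $\binom vd/\binom pd$. A union bound completes the proof. ∎

**Proof of Theorem 2.** Work on the event that $\mathcal E$ holds, (i)–(iii) of Lemma 2 hold, and some draw $H^*$ is clean. By Lemma 2 and Proposition 1(a), its probability is at least $1-\alpha_1-\alpha_0-o(1)$, uniformly over $\mathcal P_1$. For large $n$, every draw is just-identifying and usable.

Consider a deletion in Step 2. There $\operatorname{rank}(T)<d$. The set $\mathcal R(T)$ is disjoint from $T$, so it lies in $\mathcal D_H\cup\mathcal D_{H'}$. At least half of $\mathcal R(T)$ therefore dissents from the deleted draw.

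By Lemma 1(b), only invalid members of $\mathcal R(T)$ can dissent from $H^*$. By Theorem 1(a), they make up less than half of it. So $H^*$ is never deleted, and its interval contains $\beta_1^*$ by Lemma 1(b). ∎

**Proof of Theorem 3.** Work on (i)–(iii) of Lemma 2, with $n$ large. Since $\Upsilon^*$ has rank $d$, no set sampled from in Step 1 is empty. Every draw is usable, $\|\hat\beta^H\|\le2\|\hat\Gamma\|/\kappa$, and so $\rho_H\le C\tau$.

If one draw remains, the length is at most $2C\tau$. Otherwise, the final first and last draws $H$ and $H'$ have $\operatorname{rank}(T)=d$. Choose a just-identifying set $J\subset T$. No member of $J$ dissents from either draw, so Lemma 1(a) gives

$$\frac\kappa2\|\hat\beta^H-\hat\beta^{H'}\|\le\|\hat\Upsilon_J(\hat\beta^H-\hat\beta^{H'})\|\le2\sqrt d\,\hat B(\rho_H+\rho_{H'}).$$

The first coordinates of all remaining centers lie between $\hat\beta_1^H$ and $\hat\beta_1^{H'}$. Hence the length is at most a constant times $\tau$, and Lemma 2(i) applies. ∎

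### B.3 Proofs of Section 4.2

Write $g=\hat\gamma_{2s+1}$ and $\nu=(d-1)/(m-d+1)$. The first lemma bounds the conditioning of every draw, clean or not.

**Lemma 3.** *If $g>0$, every draw of Algorithm 2 satisfies*

$$\sigma_H\ge\sigma_0:=\frac g4\Big(\frac g{2\hat B}\Big)^\nu.$$

*Proof.* Since $g\le\hat B$, we may assume that $\sigma_H^2\le g^2/2$. Fix $\lambda>0$ with $\sigma_H^2\le\lambda\le g^2/2$, and put $x=g^2/(2\lambda)$. Let $a_1,\dots,a_m$ be the rows drawn and $G_i=\sum_{j\le i}a_ja_j^\top$.

The eigenvector $\delta$ used at step $i$ has eigenvalue at most $\lambda_{\min}(G_m)\le\lambda$, and $|a_i^\top\delta|\ge g$. Hence

$$\frac{\det(\lambda\mathrm I+G_i)}{\det(\lambda\mathrm I+G_{i-1})}=1+a_i^\top(\lambda\mathrm I+G_{i-1})^{-1}a_i\ge x.$$

It follows that $\det(\mathrm I+G_m/\lambda)\ge x^m$.

The smallest eigenvalue of $\mathrm I+G_m/\lambda$ is at most 2. For $d\ge2$, the inequality of arithmetic and geometric means bounds the product of the others by

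$$\Big(1+\frac{m\hat B^2}{(d-1)\lambda}\Big)^{d-1}\le\Big(\frac m{d-1}\Big)^{d-1}\Big(\frac{2\hat B^2}\lambda\Big)^{d-1}\le e^{m-d+1}\Big(\frac{4\hat B^2x}{g^2}\Big)^{d-1}.$$

For $d=1$ the product is empty and the last bound still holds. Comparing the two estimates of the determinant gives $x\le2e(2\hat B/g)^{2\nu}$. Since $4e<16$, this implies $\lambda\ge\sigma_0^2$. Take the infimum over admissible $\lambda$. ∎

Call the constraints *generic* if no point lies on more than $d$ of the boundaries $\{\hat\pi_k(\beta)=\pm\bar t_k\}$ and facets of $\mathcal B$. This holds almost surely. A point lies on at most one boundary per IV and one facet per coordinate. Any $d+1$ of these have linearly dependent normals, and the dependence must involve an IV. A common point would then impose a nontrivial linear equation on the independent continuous variables $U_k$.

**Lemma 4.** *Condition on the data and on Steps 1 and 2. Suppose that the constraints are generic, that $\beta^*\in\mathcal B$, and that $\beta^*$ satisfies the constraints in $\mathcal C=\{k:\pi_k^*=0\}$. Then one random order in Step 3 records a value at least $\beta_1^*$ with probability at least $1/N$.*

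*Proof.* We may add vacuous constraints to $\mathcal C$ so that $|\mathcal C|\ge r+d$. For $R\subset\mathcal C$, let $Q_R$ be the part of $\mathcal B$ satisfying the constraints in $R$. It is a compact polytope containing $\beta^*$, and its lexicographic maximizer $x(R)$ is a vertex.

Fix a point $x=x(R_0)$. Let $\mathcal A$ and $\mathcal W$ be the constraints in $\mathcal C$ that are tight and violated at $x$. Then $|\mathcal A|\le d$, and we claim that

$$\{R:x(R)=x\}=\{R:\mathcal A\subset R\subset\mathcal C\setminus\mathcal W\}. \tag{B.1}$$

A vertex of $Q_R$ lies on at least $d$ of the boundaries and facets defining $Q_R$. By genericity, $x(R)=x$ therefore forces $\mathcal A\subset R$. It also forces $R\cap\mathcal W=\emptyset$. Conversely, for $R$ on the right side of (B.1), the polytopes $Q_R$ and $Q_{R_0}$ coincide near $x$. A lexicographically larger point of $Q_R$ would, by convexity, give such points arbitrarily near $x$. This contradicts $x=x(R_0)$ and proves (B.1).

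Now consider only sets $R$ with $|R|\ge d$. Split each class (B.1) according to the $d-|\mathcal A|$ smallest indices in $R\setminus\mathcal A$. Each resulting cell is described by requiring exactly $d$ indices and excluding a set of indices that contains $\mathcal W$. Let $c_j$ be the number of cells that exclude exactly $j$ indices.

Let $R$ contain each index of $\mathcal C$ independently with probability $\theta$. Computing $P(|R|\ge d)$ by cells and by the position of the $d$-th success gives

$$\sum_jc_j\theta^d(1-\theta)^j=\sum_{j=0}^{|\mathcal C|-d}\binom{j+d-1}{j}\theta^d(1-\theta)^j.$$

This holds for all $\theta$, so $c_j=\binom{j+d-1}j$ for $j\le|\mathcal C|-d$. Summing over $j\le r$ yields

$$P\{x(R)\text{ violates at most }r\text{ constraints in }\mathcal C\}\ge P\{\mathrm{Bin}(r+d,\theta)\ge d\}. \tag{B.2}$$

Generate the random order from independent uniform labels. Let $s^*\le s$ be the number of IVs outside $\mathcal C$, and let $\theta$ be their smallest label, with $\theta=1$ if $s^*=0$. Given $\theta$, the longest clean initial segment has the law of $R$ above.

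The average of the right side of (B.2) over $\theta$ is the probability that, among $r+d$ white and $s^*$ black items in random order, the first $d$ are white. This equals

$$\binom{r+d}d\Big/\binom{s^*+r+d}d\ge\frac1N.$$

On the event in (B.2), $x(R)$ violates at most $s+r$ constraints in all. The scan therefore stops at a clean initial segment. The point $\beta^*$ is feasible there, so the recorded value is at least $\beta_1^*$. ∎

**Proof of Theorem 4.** (a) Each choice in Step 1 is made from $2s+1$ IVs, at most $s$ of which have $\pi_k^*\ne0$. Given the data, some draw $H^*$ is therefore clean with probability at least $1-\alpha_0$. Suppose that this happens and that $\mathcal E$ holds.

If the algorithm reports $\mathbb R$, it covers $\beta_1^*$. Otherwise Lemma 1(b) shows that $H^*$ is kept and that $\beta^*\in\mathcal B$. It also gives

$$\bar t_k\ge t_k(\hat\beta^{H^*})+\tau\rho_{H^*}\ge t_k(\beta^*).$$

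By Lemma 4 and its mirror image for minimization, each endpoint is missing or falls on the wrong side of $\beta_1^*$ with probability at most $\alpha_0/2$. This proves (a) on an event of probability at least $P(\mathcal E)-2\alpha_0$. We stay on this event.

(b) Put $b=1+\|\beta^*\|$, $A=2\hat B/g\ge2$ and $\epsilon=2\sqrt m\,\tau/\sigma_0$. Then $A\epsilon=K\tau\le1/18$. By Lemma 3, every draw is usable. Writing $\Delta_H=\|\hat\beta^H-\beta^*\|$, we have

$$\rho_H\le\epsilon(b+\Delta_H).$$

Since $\Delta_{H^*}\le\rho_{H^*}$, it follows that $\rho_{H^*}\le2\epsilon b$.

Let $H$ be kept, and put $\delta=\hat\beta^H-\hat\beta^{H^*}$. At most $2s$ IVs dissent from $H$ or $H^*$. By the definition of $g$, some other IV satisfies $|\hat\Upsilon_k^\top\delta|\ge g\|\delta\|$. Lemma 1(a) then gives $\|\delta\|\le A(\rho_H+\rho_{H^*})$. Therefore

$$\Delta_H\le A\epsilon(b+\Delta_H)+2(A+1)\epsilon b\le\frac{\Delta_H}2+4A\epsilon b.$$

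Thus $\Delta_H\le8K\tau b\le b$, and so $\rho_H\le2\epsilon b\le K\tau b$. Every kept ball lies within $9K\tau b$ of $\beta^*$. The first side of $\mathcal B$ contains $\mathrm{CI}_2$ and has length at most $18K\tau b$. This proves the first bound and the last sentence of the theorem.

For the second bound, note that

$$\bar t_k\le1.01\max_{H\text{ kept}}\{t_k(\beta^*)+\tau(\Delta_H+\rho_H)\}\le1.01\,\tau b\,(1+9K\tau)\le2\tau b.$$

Each endpoint of $\mathrm{CI}_2$ is the first coordinate of a point $\beta$ that violates at most $s+r$ constraints. For all but at most $2s+r$ IVs we therefore have

$$|\hat\Upsilon_k^\top(\beta-\beta^*)|\le\bar t_k+t_k(\beta^*)\le3\tau b.$$

Hence $\|\beta-\beta^*\|\le3\tau b/\hat\gamma_{2s+r+1}$. Applying this to both endpoints completes the proof. ∎

**Proof of Corollary 1.** Coverage follows from Section A and Theorem 4(a). The number of draws and orders follows from $m=2d$ and $N\le2^d$.

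Under the additional conditions, $\tau\le C\sqrt{\log(2p/\alpha_1)/n}$ with probability tending to one. A sub-Gaussian union bound over the $pd\le p^2$ entries of $\hat\Upsilon$ gives

$$\max_k\|\hat\Upsilon_k-\Upsilon_k^*\|=O_p\big(\sqrt{d\log(2p)/n}\big)=o_p(\gamma),$$

because $\gamma$ is bounded. Each margin changes by at most this amount when $\Upsilon^*$ is replaced by $\hat\Upsilon$. So, with probability tending to one, $\hat\gamma_{2s+1}\ge\hat\gamma_{3s+1}\ge\gamma/2$ and $\hat B\le C$.

The exponent in $K$ is $2d/(d+1)\le2$. Hence $K\le C\sqrt d\,\gamma^{-3}$ on this event, and $K\tau\to0$. The second bound of Theorem 4(b) gives the stated length. ∎
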